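# CAN INTERVENTION DATA VALIDATE RESPONSES THAT THEY CANNOT PREDICT?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Must an experiment learn to predict background activity before a recorded history can shorten it? We show that it need not. We study tests of a mean stimulation effect that control error under every bounded randomized law. Power is required when activity depends on a discrete history in an arbitrary unknown way and the effect is nearly constant. For every history distribution, noise amplitude $\sigma$, margin $\Delta$, and error level, we determine the required number of trials up to universal constants. We do the same for the best procedure that learns from completed trials and bets on the next one. The two costs differ polynomially. With $K$ equally likely histories and no noise, betting needs at least order $\min\{K,\Delta^{-2}\}$ trials, whereas order $\sqrt K\,\Delta^{-2/3}$ trials are necessary and sufficient for $\Delta^{-4/3}\le K\le\Delta^{-8/3}$. Inside this range, the experiment ends while only a vanishing fraction of the activity is predictable. Over all history distributions, the largest ratio between the two costs has order $1/(\sigma+\Delta^{1/3})$. The optimal test lets repeated histories stand in for unseen ones and audits that substitution. Finally, a Bell inequality gives a response family that can be validated in $O(1/\Delta)$ trials although predicting it takes arbitrarily many.

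## 1 INTRODUCTION

A record of the state preceding each intervention can make an experiment much shorter. Anonymous (2027) quantify this gain when the response law is known. In a noiseless model, observing history lowers the cost of a threshold decision from order $\Delta^{-2}$ to a floor of order $\Delta^{-1}$. An actual experiment must discover how activity depends on history. Their guarantee for a learner is asymptotic, and in their leading example it needs 1,818 trials where the oracle needs 634. How much of this learning cost is unavoidable?

The natural guess is that the experiment must continue until a fitted predictor is accurate enough. Yet some histories repeat long before most have been seen. Two visits to one history under opposite assignments cancel the background and measure the effect precisely. The obstacle is that repeated histories may be unrepresentative. A null law can place opposing effects on histories that it visits too rarely to repeat.

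Our central result determines how far repeated histories can be trusted. One equation gives the optimal cost for every history distribution. The test attaining it uses a model of how often histories occur, and it remains valid when that model is wrong. Its bias is a product of two quantities, a frequency error and an effect. The squares of both can be estimated from repeated visits, so the test can subtract a bound on its own bias. Matching null laws show that no valid procedure does better.

The same equation, with a different charge per history, gives the cost of the best betting procedure. For betting, the natural guess is correct, and we find the largest resulting loss. We then show that for structured response families the separation is complete: validation can reach its floor while prediction remains arbitrarily expensive.

## 2 RELATED WORK

**Prediction and effect precision.** Without structure on the outcome regression, adjustment cannot improve worst-case precision (Robins & Ritov, 1997). Mou et al. (2022) bound the finite-sample risk of two-stage estimators through regression error, with lower bounds tied to the complexity of the outcome class. The closest work is Zeng et al. (2024). For $K$ strata with unknown propensities, they obtain squared error of order $K/n^2+1/n$ by assuming homogeneous effects or a known covariate distribution. Under randomization, order $1/n$ is immediate. We ask when it can be improved, and our main null makes neither assumption.

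**Sequential evidence and its optimality.** Betting gives finite-sample inference for bounded means and adjusted effects (Waudby-Smith & Ramdas, 2024; Karampatziakis et al., 2021). It loses nothing for conditionally constrained nulls (Clerico, 2026), and test supermartingales suffice for optimal long-run growth (Ram & Ramdas, 2026). They can be powerless against dependent alternatives (Ramdas et al., 2022), and independence permits sharper tests of a scalar mean (Ming et al., 2026; Zhu & Duchi, 2026). Our separation is polynomial in sample size, with a convex null and i.i.d. alternatives.

**Inference from coincidences.** Rare counts carry information about unseen categories (Good, 1953) and support distribution tests with sublinear samples (Paninski, 2008; Valiant & Valiant, 2017; Diakonikolas et al., 2018). We use the Poisson sampling and moment matching standard in that literature. Related phenomena occur in distribution-free regression inference (Lee & Barber, 2021) and estimation of explained variance (Kong & Valiant, 2018). Using a distributional assumption only for power, and checking what validity needs, follows the logic of testable learning (Rubinfeld & Vasilyan, 2023).

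## 3 PREDICTION, REPETITION, AND VALIDATION

A trial consists of a history $H$ in a finite or countable set, an independently randomized fair sign $W$, and a response $U\in[0,1]$. Trials are i.i.d. Define the common activity $c$, contrast $\tau$, and effect $T$ by

$$\mathbb E[U\mid H=h,W]=c(h)+W\tau(h)/2,\qquad T=\mathbb E\,\tau(H).$$

The null contains every such law with $T\le\delta$, whatever its history frequencies, noise, or heterogeneity. A procedure is *valid* if it answers "$T>\delta$" with probability at most $\alpha$ under every null law. It may randomize and stop early. Throughout,

$$|\delta|\le\tfrac14,\qquad 0<\Delta\le\tfrac1{10},\qquad 0\le\sigma\le\tfrac18,\qquad 0<\alpha\le\tfrac1{20},\qquad \ell=\log(1/\alpha).$$

For a history distribution $\pi$, let $\mathcal P$ contain the laws with $H\sim\pi$ and

$$T\ge\delta+\Delta,\qquad \delta\le\tau(h)\le\delta+2\Delta,\qquad |U-\mathbb E[U\mid H,W]|\le\sigma. \tag{1}$$

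Common activity is unrestricted. The *cost* of a class of procedures is the smallest budget within which one of them answers with probability at least $3/4$ under every law in $\mathcal P$. Procedures may depend on $(\pi,\sigma,\Delta)$, and fitting trials count toward the budget. We compare three costs.

- $N_{\rm val}$ allows every valid procedure.
- $N_{\rm bet}$ allows *betting procedures*. Before each trial, these choose from the past a nonnegative factor with mean at most one under every null law. They answer when the product of factors reaches $1/\alpha$.
- $N_{\rm cert}$ requires validity only under null laws with $H\sim\pi$. It describes frequencies that have been certified externally.

### 3.1 One equation gives all three frontiers

For a history with expected count $\mu$ and a stake $\lambda$, put $\psi(\mu)=e^{-\mu}(1+1/\mu)^2$ and define the charges

$$
\begin{aligned}
v_{\rm bet}(\mu)&=\mu e^{-\mu},\\
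v_{\rm val}(\mu)&=\min\{\mu,\ \sigma^2+\lambda^2\psi(\mu)\},\\
v_{\rm cert}(\mu)&=\min\{\mu,\ \sigma^2+(\lambda-\mu)_+\},
\end{aligned}\tag{2}
$$

with $v(0)=0$. Each charge gives an effective variance

$$V(n,\lambda)=\sigma^2+\frac1n\sum_h v(n\pi_h).$$

This is continuous, nonincreasing in $n$, and nondecreasing in $\lambda$. We write $\asymp$ for equality up to universal constant factors.

**Theorem 1 (Finite-sample frontiers).** *For every $\pi,\sigma,\Delta,\alpha$ and each of the three classes, the cost satisfies $N\asymp n_0$, where $n_0$ is the unique positive solution of*

$$n\Delta^2=\ell\left\{\Delta+V\!\left(n,\frac{\ell}{n\Delta}\right)\right\} \tag{3}$$

*with the corresponding charge.*

Appendices A–C give the proof. The terms $\Delta$ and $\sigma^2$ produce the oracle cost

$$N_{\rm or}=\ell(\Delta+\sigma^2)/\Delta^2.$$

The sum over histories is the price of not knowing $c$. For betting, it is essentially the probability of meeting an unvisited history, so a history begins to help when $\mu$ is about one. For general tests, it begins to help when $\mu$ exceeds $\sigma^2+\lambda^{2/3}$. This can happen while the history is very unlikely to appear at all.

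### 3.2 Repeated histories can stand in for unseen ones

Let $Y=U-W\delta/2$ and $\theta_h=\tau(h)-\delta$. Two independent trials at history $h$ satisfy

$$\mathbb E(W_1-W_2)(Y_1-Y_2)=\theta_h,\qquad \mathbb E\,W_1W_2(Y_1-Y_2)^2=-\theta_h^2/2. \tag{4}$$

Both identities follow from $\mathbb EW=0$ and $\mathbb E[WY\mid H=h]=\theta_h/2$. Both statistics cancel common activity.

Counts supply a third identity. For a nominal mean $\mu>0$, set

$$J_\mu(M)=\mathbf 1\{M=0\}-\frac2\mu\mathbf 1\{M=1\}+\frac2{\mu^2}\mathbf 1\{M=2\}.$$

If $M$ is Poisson with actual mean $\nu$, then

$$\mathbb EJ_\mu(M)=e^{-\nu}(\nu/\mu-1)^2. \tag{5}$$

**Audited test for one threshold question**

The inputs are a batch size $n$, a stake $\lambda$, a finite set $S$ of histories with $\mu_h=n\pi_h>0$, and weights $b_h>0$.

1. Collect three independent batches, each with a Poisson$(n)$ number of trials.
2. For $h\in S$ appearing in the first batch, let $g(h)$ be its first value of $Y$. For $h\notin S$, let $g(h)=1/2$.
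3. For each trial in the second batch, form the factor $1+2\lambda W\{Y-g(H)\}$. Skip the trial if $g(H)$ is undefined.
4. For each $h\in S$, let $M$ be its count in the third batch, and index its first two trials there by 1 and 2. Form the audit factor

$$
\begin{aligned}
F_h=1&+\frac{2\lambda}{\mu_h}(W_1-W_2)(Y_1-Y_2)\mathbf 1\{M=2\}\\
&+4b_hW_1W_2(Y_1-Y_2)^2\mathbf 1\{M\ge2\}-\frac{\lambda^2}{2b_h}J_{\mu_h}(M).
\end{aligned}\tag{6}
$$

5. Answer if the product $\mathcal E$ of all factors is at least $1/\alpha$.

**Proposition 2 (Validity without certified frequencies).** *Suppose $0<\lambda\le1/4$, $b_h\ge\lambda^2$, and the audit factors are nonnegative. Then every bounded randomized law $Q$ satisfies*

$$\mathbb E_Q\,\mathcal E\le\exp\{\lambda n(T_Q-\delta)\}.$$

*If $Q$ has history distribution $\pi$, the same holds with the last term of (6) omitted.*

Skipping unseen histories removes their variance, but it also omits their contribution to the effect. The first correction in (6) restores that contribution from histories seen twice. If the actual expected count is $\nu$, the remaining bias is $e^{-\nu}\lambda\nu\theta_h(\nu/\mu_h-1)$. The last two terms subtract the squares that dominate this product.

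### 3.3 Thinned histories set the limit

The matching null explains the new exponent. Take $K$ equally likely histories, no noise, and a fixed error level. A sample of size $n\ll K$ contains about $m=n^2/K$ repeated pairs.

The null selects a fraction $\gamma$ of histories, multiplies their frequencies by a small $r$, and gives them a large opposing effect. The number of pairs reveals this change only when $\gamma\gtrsim m^{-1/2}$. A pair with conflicting responses appears only when $m\gamma r^2\gtrsim1$. The null can therefore lower the effect by about $\gamma r=m^{-3/4}$ without detection. Setting this equal to $\Delta$ gives $n=\sqrt K\,\Delta^{-2/3}$. Appendix B proves the corresponding bound for arbitrary frequencies and error levels.

## 4 FROM THE FRONTIERS TO TRIAL COUNTS

### 4.1 History helps before it supports prediction

**Corollary 3 (Equally likely histories).** *If $\pi$ is uniform on $K$ histories, then*

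$$
\begin{aligned}
N_{\rm bet}&\asymp N_{\rm or}+K\log\!\Big(1+\frac{\ell}{K\Delta^2}\Big),\\
N_{\rm val}&\asymp N_{\rm or}+\min\Big\{\frac\ell{\Delta^2},\ \frac{\sigma\sqrt{K\ell}}{\Delta}+K\log\!\Big(1+\frac{\sqrt{\ell/K}}{\Delta^{2/3}}\Big)\Big\},\\
N_{\rm cert}&\asymp N_{\rm or}+\min\Big\{\frac\ell{\Delta^2},\ \sqrt{KN_{\rm or}}\Big\}.
\end{aligned}
$$

Table 1: Exponent of $1/\Delta$ in the cost, for $K=\Delta^{-k}$, zero noise, and fixed $\alpha$. Logarithmic factors are omitted.

| Range of $k$ | Betting | Any valid test | Certified frequencies |
|---|---|---|---|
| $[0,1]$ | $1$ | $1$ | $1$ |
| $[1,4/3]$ | $k$ | $k$ | $(k+1)/2$ |
| $[4/3,2]$ | $k$ | $k/2+2/3$ | $(k+1)/2$ |
| $[2,8/3]$ | $2$ | $k/2+2/3$ | $(k+1)/2$ |
| $[8/3,3]$ | $2$ | $2$ | $(k+1)/2$ |
| $[3,\infty)$ | $2$ | $2$ | $2$ |

For $4/3<k<8/3$, the optimal experiment uses $o(K)$ trials and improves polynomially on the no-history cost $\Delta^{-2}$. If the values $c(h)$ are i.i.d., a predictor trained on $n$ trials explains at most a fraction $n/K$ of their variance. The saving therefore occurs while explained variance tends to zero.

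### 4.2 The loss from betting follows a cube-root law

**Corollary 4 (Largest loss and power laws).** *For every $\sigma,\Delta,\alpha$,*

$$\sup_\pi\frac{N_{\rm bet}}{N_{\rm val}}\asymp\frac1{\sigma+\Delta^{1/3}}.$$

*If $\pi_h\propto h^{-\zeta}$ on the positive integers, with $\zeta>1$ and $\sigma=0$, then, with constants depending on $\zeta$ and $\alpha$,*

$$N_{\rm bet}\asymp\Delta^{-2\zeta/(2\zeta-1)},\qquad N_{\rm val}\asymp\Delta^{-(8\zeta-2)/(8\zeta-5)}.$$

The second cost has a strictly smaller exponent for every $\zeta>1$. Betting can thus have the wrong margin exponent even when the history distribution is fixed.

### 4.3 A Bell inequality separates the two tasks completely

The cube-root limit concerns unrestricted common activity. Structure can enlarge the gap to the full distance between the floor and the no-history cost.

**Theorem 5 (Validation at the floor without prediction).** *For every $K$ and $\Delta$, there is a finite family $\mathcal C$ of functions on $\{1,\dots,K\}$ with the following properties. Consider the responses $U=c(H)+W(\delta+\Delta)/2$, with $c\in\mathcal C$.*

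1. *A valid test using $\lceil25\ell/\Delta\rceil$ trials answers with probability one, for every $c\in\mathcal C$ and every history distribution.*
2. *If $c$ and $H$ are uniform, every predictor trained on $t$ trials has mean squared error at least $(1-t/K)/100$.*
3. *If $H$ is uniform and $K\ge\ell/\Delta^2$, betting needs at least order $\ell/\Delta^2$ trials on this family.*

The budget in the first statement does not depend on $K$. Responses at different histories obey the parity relation of Popescu & Rohrlich (1994), which reveals nothing about the leading bit of an unseen response. A null law must change that bit through stimulation. The argument of Clauser et al. (1969) shows that two such changes cannot respect the relation under all four assignments.

Robins et al. (2015) discuss the link between Bell inequalities and potential outcomes. The absence of two-by-two product patterns in an unlearnable class also underlies the multiclass example of Brukhim et al. (2022). Appendix D proves the results of this section.

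## 5 DISCUSSION

Prediction error determines the cost of betting in this model, but it does not determine the cost of validation. A model of how often states occur can shorten an experiment even when no model of their responses can be fitted. A history measurement with negligible held-out explained variance may therefore still be useful.

The gain comes from using the i.i.d. assumption fully. The lower bound in Appendix C uses a null law that changes with past observations. If validity under such laws is required, it applies to every procedure, and betting is optimal up to constants.

The results have several limits. The constants are large and unoptimized, and the gain in Corollary 4 is at most of order $1/\sigma$. The power guarantee requires correct frequencies and contrasts that vary on the scale of the margin, although validity requires neither. We do not determine the frontier for larger heterogeneity or approximate frequencies. Theorem 5 uses about $K$ bits of response precision. It rules out a general reduction from prediction to validation and is not intended as a model of neural recordings.

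## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

All new results are analytic. Section 3 defines the model and the test, and Appendices A–D contain the proofs.

## REFERENCES

Anonymous. Which neural responses can intervention data validate? Submitted to *ICLR*, 2027.

N. Brukhim, D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff. A characterization of multiclass learnability. In *FOCS*, 2022.

J. F. Clauser, M. A. Horne, A. Shimony, and R. A. Holt. Proposed experiment to test local hidden-variable theories. *Physical Review Letters*, 23, 1969.

E. Clerico. Sequential testing of conditionally constrained hypotheses. arXiv:2606.06769, 2026.

I. Diakonikolas, T. Gouleakis, J. Peebles, and E. Price. Sample-optimal identity testing with high probability. In *ICALP*, 2018.

I. J. Good. The population frequencies of species and the estimation of population parameters. *Biometrika*, 40, 1953.

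N. Karampatziakis, P. Mineiro, and A. Ramdas. Off-policy confidence sequences. In *ICML*, 2021.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. In *NeurIPS*, 2018.

Y. Lee and R. F. Barber. Distribution-free inference for regression: Discrete, continuous, and in between. In *NeurIPS*, 2021.

J. Ming, A. Ramdas, Y. Shen, R. Wang, and I. Waudby-Smith. Combining e-values using demi-supermartingales. arXiv:2603.10329, 2026.

W. Mou, M. J. Wainwright, and P. L. Bartlett. Off-policy estimation of linear functionals: Non-asymptotic theory for semi-parametric efficiency. arXiv:2209.13075, 2022.

L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54, 2008.

S. Popescu and D. Rohrlich. Quantum nonlocality as an axiom. *Foundations of Physics*, 24, 1994.

A. Ram and A. Ramdas. The optimal betting wealth growth rate. arXiv:2604.25280, 2026.

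A. Ramdas, J. Ruf, M. Larsson, and W. M. Koolen. Testing exchangeability: Fork-convexity, supermartingales and e-processes. *International Journal of Approximate Reasoning*, 141, 2022.

J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16, 1997.

J. M. Robins, T. J. VanderWeele, and R. D. Gill. A proof of Bell's inequality in quantum mechanics using causal interactions. *Scandinavian Journal of Statistics*, 42, 2015.

R. Rubinfeld and A. Vasilyan. Testing distributional assumptions of learning algorithms. In *STOC*, 2023.

G. Valiant and P. Valiant. An automatic inequality prover and instance optimal identity testing. *SIAM Journal on Computing*, 46, 2017.

I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society Series B*, 86, 2024.

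Z. Zeng, S. Balakrishnan, Y. Han, and E. H. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.

Y. Zhu and J. C. Duchi. Finite-sample nonparametric mean tests: Leave-one-out duality and asymptotic optimality. arXiv:2609.05360, 2026.

## A THE AUDITED TEST

### A.1 Elementary bounds

Below, $C$ denotes a universal constant that may change between occurrences. Any two values of $Y$ differ by at most $5/4$, and $|\theta_h|\le5/4$.

Let $p(\nu)=1-(1+\nu)e^{-\nu}$ be the probability that a Poisson$(\nu)$ count is at least two. Jensen's inequality gives

$$e^\nu-1-\nu=\nu^2\int_0^1(1-x)e^{\nu x}\,dx\ge\tfrac12\nu^2e^{\nu/3}.$$

Also $p(\nu)\le\min\{1,\nu/2,\nu^2/2\}$. Hence

$$p(\nu)\ge\tfrac12\nu^2e^{-2\nu/3},\qquad (1+1/\nu)\,p(\nu)\le\nu,\qquad (1+1/\nu)^2p(\nu)\le4. \tag{7}$$

The function $\psi$ is decreasing and satisfies $e^{-\mu}\mu^{-2}\le\psi(\mu)\le2\mu^{-2}$. Moreover, $\psi(\mu)\ge\mu^{-2}$ for $\mu\le1$, and $\psi(\mu)\le4e^{-\mu}$ for $\mu\ge1$.

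The right side of (3) is continuous, nonincreasing in $n$, and between $\ell\Delta$ and $2\ell$. Thus $n_0$ is unique and lies in $[\ell/\Delta,\,2\ell/\Delta^2]$. Put $\lambda_0=\ell/(n_0\Delta)$ and $V_0=V(n_0,\lambda_0)$. Then

$$\lambda_0=\frac{\Delta}{\Delta+V_0}\le1,\qquad \lambda_0^2n_0(\Delta+V_0)=\ell. \tag{8}$$

### A.2 Validity: proof of Proposition 2

Under $Q$, the data for different histories and batches are independent. History $h$ has Poisson counts with mean $\nu_h=nQ(H=h)$. Put $z_h=\lambda\nu_h\theta_h$. Since $\sum_hz_h=\lambda n(T_Q-\delta)$, it suffices to bound the expected product at each history by $e^{z_h}$. We drop the subscript.

Given $g(h)$, each factor from step 3 has mean $1+\lambda\theta$. Their product over a Poisson count has mean $e^z$. This settles $h\notin S$.

For $h\in S$, the prediction is undefined with probability $e^{-\nu}$. The product from step 3 therefore has mean

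$$e^{-\nu}+(1-e^{-\nu})e^z=e^z\{1+e^{-\nu}(e^{-z}-1)\}\le\exp\{z-ze^{-\nu}+\lambda^2\theta^2p(\nu)\}.$$

The inequality uses $e^{-z}-1\le-z+\frac12z^2e^{|z|}$, the bound $|z|\le\nu/3$, and (7). By (4) and (5),

$$\mathbb EF=1+ze^{-\nu}\frac\nu\mu-2b\theta^2p(\nu)-\frac{\lambda^2}{2b}e^{-\nu}\Big(\frac\nu\mu-1\Big)^2.$$

Apply $1+x\le e^x$ and multiply the two bounds. Since $b\ge\lambda^2$ and $p(\nu)\ge\frac12\nu^2e^{-\nu}$, the resulting exponent is at most

$$z-\frac{e^{-\nu}}{2b}\Big\{b\nu\theta-\lambda\Big(\frac\nu\mu-1\Big)\Big\}^2\le z.$$

If $\nu=\mu$, the last term of (6) has mean zero. Omitting it leaves this calculation unchanged. ∎

### A.3 Power: the upper bounds on $N_{\rm val}$ and $N_{\rm cert}$

Let $S$ contain the histories for which the second entry of the minimum in (2) is strictly smaller than the first, at $\mu=n_0\pi_h$ and $\lambda=\lambda_0$.

Every $h\in S$ has $n_0\pi_h\ge\lambda_0/2$. In the certified case this is immediate. In the other case, either $n_0\pi_h>1$, or the bound $\psi(\mu)\ge\mu^{-2}$ gives $n_0\pi_h>\lambda_0^{2/3}$. In particular, $|S|\le2n_0/\lambda_0$.

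For a constant $A\ge100$, choose

$$n=A^2n_0,\quad \lambda=\frac{\lambda_0}A,\quad s=\sigma+8\Delta,\quad \kappa_h=\lambda\Big(1+\frac1{\mu_h}\Big),\quad b_h=\min\Big\{\frac1{50},\frac{\kappa_h}s\Big\}.$$

In the certified case, omit the last term of (6). We have $s\le1$ and $\kappa_h\le1/A+2/A^3\le1/50$. Thus $b_h\ge\kappa_h\ge\lambda^2$, and for all data

$$|F_h-1|\le5\kappa_h+\tfrac{25}4b_h+\kappa_h^2/b_h\le\tfrac14.$$

Proposition 2 and Markov's inequality make the test valid.

Fix a law in $\mathcal P$. Write each factor as $1+x$, and let $L=\sum x$ and $G=\sum x^2$ over all factors. Since $|x|\le1/4$, we have $\log\mathcal E\ge L-G$.

**The mean.** A history outside $S$ contributes $\lambda\mu_h\theta_h$ to $\mathbb EL$. A history in $S$ contributes

$$\lambda\mu_h\theta_h(1-e^{-\mu_h})+\lambda\mu_h\theta_he^{-\mu_h}-2b_h\theta_h^2p(\mu_h)\ge\tfrac12\lambda\mu_h\theta_h.$$

Here $b_hp(\mu_h)\le\lambda\mu_h/s$ by (7), and $0\le\theta_h\le s/4$ by (1). Hence $\mathbb EL\ge\lambda n\Delta/2=A\ell/2$.

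**The second moments.** A history outside $S$ contributes at most $C\lambda^2\mu_h$ to $\operatorname{Var}L+\mathbb EG$.

At a single history, two values of $Y$ differ by at most $2s$. For $h\in S$, the sum from step 3 therefore has conditional variance and expected sum of squares at most $16\lambda^2s^2\mu_h$, given the first batch. Its conditional mean has variance at most $(\lambda\mu_h\theta_h)^2e^{-\mu_h}\le\lambda^2s^2\mu_h$.

For the audit factor, $\mathbb EJ_\mu(M)^2=e^{-\mu}(1+4/\mu+2/\mu^2)\le2\psi(\mu)$. Consequently,

$$\mathbb E(F_h-1)^2\le C\Big\{\lambda^2s^2+b_h^2s^4p(\mu_h)+\frac{\lambda^4\psi(\mu_h)}{b_h^2}\Big\}\le C\lambda^2\{s^2+\lambda^2\psi(\mu_h)\}.$$

The last step uses $b_h\le\kappa_h/s$, (7), and $b_h^{-2}\le2500+s^2/\kappa_h^2$. The terms involving $\psi$ are absent in the certified case.

Now sum over histories. Use $\lambda^2n=\lambda_0^2n_0$, $\lambda\le\lambda_0$, the monotonicity of $\psi$, and the definition of $S$. With (8), this gives

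$$\operatorname{Var}L+\mathbb EG\le C\lambda_0^2n_0V_0+C\lambda_0^2\Delta^2(n_0+|S|)\le C\ell,$$

where $C$ does not depend on $A$.

For a large universal $A$, Chebyshev's and Markov's inequalities give $L\ge A\ell/4$ and $G\le A\ell/8$ with probability at least $0.9$. On this event the test answers. Abandon the experiment if the three batch sizes total more than $30n$, which has probability at most $0.1$. This preserves validity and gives power at least $0.8$ within $30A^2n_0$ trials. ∎

## B COMPETING NULL LAWS

### B.1 Two standard bounds

Write $T_1=\delta+\Delta$ and $X=U-WT_1/2$.

We first recall the validation floor of Anonymous (2027). Take any alternative with effect $T_1$. With probability $\epsilon=\Delta/(1+T_1)$, replace the response by $(1-W)/2$. The resulting law is null, keeps the history distribution, and dominates $1-\epsilon$ times the alternative. Power $3/4$ within $N$ trials therefore requires $\frac34(1-\epsilon)^N\le\alpha$. Since $-\log(1-\epsilon)\le4\Delta/3$,

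$$N\ge\ell/(2\Delta). \tag{9}$$

Second, suppose an event has probability at least $3/5$ under $\mathbb P$ and at most $2\alpha$ under $\mathbb Q$. Data processing for Kullback–Leibler divergence gives

$$D(\mathbb P\|\mathbb Q)\ge\tfrac35\log\frac1{2\alpha}-\log2\ge\ell/5. \tag{10}$$

### B.2 Three constructions

A *Poisson experiment* assigns each history an intensity and a randomized response law, then draws independent Poisson numbers of trials. Given their total number, the randomly ordered trials are i.i.d. from the law obtained by normalizing the intensities. That law is null exactly when the intensity-weighted sum of the $\theta_h$ is nonpositive.

**Lemma 6.** *Use either $v_{\rm val}$ or $v_{\rm cert}$. Let $m>0$, $0<\lambda\le1/16$, and $B=32m\Delta/\lambda$. Suppose $8B\le mV(m,\lambda)$. There are mixtures $\mathbb P,\mathbb Q$ of Poisson experiments such that:*

1. *Under $\mathbb P$, the total intensity is $m$ and the trial law belongs to $\mathcal P$.*
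2. *Under $\mathbb Q$, the trial law is null with probability at least $1-e^{-B/8}$. In the certified case, its history distribution is $\pi$.*
3. *The laws of the data satisfy $D(\mathbb P\|\mathbb Q)\le C_1\lambda^2B$, for a universal $C_1$.*

*Proof.* Ignore histories with $\pi_h=0$. Put $\mu_h=m\pi_h$ and $\beta_h=\min\{\mu_h,\sigma^2\max(1,\mu_h)\}$. Let $w_h$ be $\lambda^2\psi(\mu_h)$ or $(\lambda-\mu_h)_+$, according to the charge. Then

$$8B\le2\sum_h\beta_h+\sum_h\min(\mu_h,w_h).$$

So either $\sum_h\beta_h\ge B$ or $\sum_h\min(\mu_h,w_h)\ge4B$. Each construction below treats histories independently, so their divergences $D_h$ add.

**Shifts hidden by noise.** Suppose $\sum_h\beta_h\ge B$. Let $f_a(x)$ be the density proportional to $(a^2-x^2)_+^2$, and let $\tilde f_a$ be its translate by $t$. Bounding divergence by chi-square distance gives

$$D\Big(f_a\,\Big\|\,\frac{f_a+\tilde f_a}2\Big)\le\int\Big(\sqrt{f_a}-\sqrt{\tilde f_a}\Big)^2\le t^2\int\big\{(\sqrt{f_a})'\big\}^2=\frac{5t^2}{2a^2}. \tag{11}$$

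Under $\mathbb P$, draw $c(h)-1/2$ from $f_{1/8}$. Let $X$ equal $c(h)$ plus fresh noise with density $f_\sigma$. Under $\mathbb Q$, also subtract $Wt_h$ from each response independently with probability $1/2$, where

$$t_h=\frac{\lambda B\beta_h}{\mu_h\sum_j\beta_j}\le\lambda.$$

The intensities are $\mu_h$ under both mixtures, and responses remain in $[0,1]$. The contrast at $h$ falls by $t_h$. Since $\sum_h\mu_ht_h=\lambda B\ge m\Delta$, the law is always null.

For a history seen once, condition on its noise and use (11) with $a=1/8$. For a history seen repeatedly, condition on $c(h)$ and use (11) with $a=\sigma$ for each trial. The expected number of trials of the second kind is $\mu_h(1-e^{-\mu_h})$. Therefore

$$D_h\le Ct_h^2\Big\{\mu_h+\frac{\mu_h\min(1,\mu_h)}{\sigma^2}\Big\}\le\frac{Ct_h^2\mu_h^2}{\beta_h}.$$

These bounds sum to at most $C\lambda^2B$.

In the two remaining constructions, $\sum_h\min(\mu_h,w_h)\ge4B$. Under $\mathbb P$, let $X=1/2+\varepsilon_h/8$ with independent fair signs $\varepsilon_h$. Call $X=1/2-W/8$ the *opposing response*. Its contrast is $T_1-1/4$.

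**Certified frequencies.** Here $m'=\sum_{h:\mu_h<\lambda}\mu_h\ge4B$. At histories with $\mu_h<\lambda$, replace each response independently by the opposing one with probability $t=\lambda B/m'\le\lambda/4$. The intensity-weighted effect falls by $\lambda B/4\ge m\Delta$, so the law is null.

A single visit has likelihood ratio $1-tW\varepsilon_h$ and divergence at most $t^2$. With $M\ge2$ visits, the ratio is at least $(1-t)^M$, so the divergence is at most $2tM$. Thus $D_h\le\mu_ht^2+2t\mu_h^2\le3\lambda t\mu_h$. The sum is at most $3\lambda^2B$.

**Thinned histories.** For $v_{\rm val}$, choose

$$0\le\gamma_h\le\tfrac14\min\{\mu_h,\lambda^2\psi(\mu_h)\},\qquad \sum_h\gamma_h=B.$$

With probability $\gamma_h$, *select* history $h$, giving it intensity $\lambda$ and the opposing response. Otherwise give it intensity $\mu_h'=\mu_h/(1-\gamma_h)$ and the response used under $\mathbb P$. Considering $\mu_h\le1$ and $\mu_h\ge1$ separately shows that

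$$\gamma_h\le\tfrac12,\qquad \gamma_h\mu_h\le\tfrac12,\qquad \gamma_he^{\mu_h}(1+2/\mu_h)\le3. \tag{12}$$

Unselected histories contribute at most $2m\Delta$ to the weighted sum of the $\theta_h$. Each selected history contributes at most $-\lambda/8$. The law is therefore null when at least $B/2$ histories are selected. By Chernoff's bound, this fails with probability at most $e^{-B/8}$.

Fix a history, drop its subscript, and let $M$ be its count. Discard the part of $\mathbb Q$ in which it is selected and $M\ge2$. The remainder has the following density relative to $\mathbb P$:

$$r=(1-\gamma)e^{\mu-\mu'}\Big(\frac{\mu'}\mu\Big)^M+\gamma e^{\mu-\lambda}\Big[\mathbf 1\{M=0\}+\frac{2\lambda}\mu\mathbf 1\{M=1,\ \varepsilon=-W\}\Big].$$

By (12), $\mu'-\mu\le1$, so $r\ge1/(2e)\ge1/6$. Also $\mathbb E_{\mathbb P}(1-r)=\gamma p(\lambda)\le\gamma\lambda^2/2$. The inequality $-\log r\le(1-r)+(1-r)^2/r$ gives

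$$D_h\le\tfrac12\gamma\lambda^2+6\,\mathbb E_{\mathbb P}(r-1)^2.$$

Let $r_0$ be the expression for $r$ with $\lambda$ replaced by zero and $\gamma$ unchanged. By (12),

$$\mathbb E_{\mathbb P}(r-r_0)^2\le\gamma^2\lambda^2e^\mu(1+2/\mu)\le3\gamma\lambda^2.$$

The function $r_0$ is the likelihood ratio of a Poisson mixture whose intensity $\nu$ is $0$ with probability $\gamma$ and $\mu'$ otherwise. Thus $\mathbb E\nu=\mu$, and $|\mathbb E(\nu-\mu)^j|\le2\gamma\mu^j$ for $j\ge2$. With an independent copy $\tilde\nu$,

$$\mathbb E_{\mathbb P}(r_0-1)^2=\mathbb Ee^{(\nu-\mu)(\tilde\nu-\mu)/\mu}-1=\sum_{j\ge2}\frac{\{\mathbb E(\nu-\mu)^j\}^2}{j!\,\mu^j}\le4\gamma^2e^\mu p(\mu)\le4\gamma\lambda^2.$$

The last step uses $\gamma\le\lambda^2\psi(\mu)/4$ and (7). Hence $D_h\le C\gamma_h\lambda^2$, and summing completes the proof. ∎

### B.3 The lower bounds on $N_{\rm val}$ and $N_{\rm cert}$

Since $n_0=\ell/(\lambda_0\Delta)$, the floor (9) proves the claim whenever $\lambda_0$ exceeds a universal constant. We may therefore assume that $\lambda_0$ is smaller than any fixed universal constant.

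Take $\lambda=512\lambda_0$ and $m=c_1n_0$, with $c_1\le1$ chosen below. When $\lambda_0\le1/2$, equation (8) gives $V_0\ge\Delta/(2\lambda_0)$. Thus

$$8B=\frac{m\Delta}{2\lambda_0}\le mV_0\le mV(m,\lambda).$$

Moreover,

$$C_1\lambda^2B=2^{14}C_1c_1\ell,\qquad B=\frac{c_1\ell}{16\lambda_0^2}.$$

Fix $c_1$ so that the first quantity is at most $\ell/10$. For sufficiently small $\lambda_0$, we then have $\lambda\le1/16$ and $B\ge8\ell$, and Lemma 6 applies.

Suppose a valid procedure has power $3/4$ with budget $N\le m/4$. Apply it to the first $N$ trials of the Poisson experiment, giving no answer if fewer are available. Under $\mathbb P$, the probability of too few trials is at most $(4e^{-3})^N\le1/5$. The answer probability is therefore at least $3/5$. Under $\mathbb Q$, it is at most $\alpha+e^{-B/8}\le2\alpha$. This contradicts (10), so $N>c_1n_0/4$. ∎

## C THE BETTING FRONTIER

In this appendix, $n_0$ solves (3) for $v_{\rm bet}$, and $M_0=\sum_h\pi_he^{-n_0\pi_h}$.

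### C.1 Upper bound

Take $n=\lceil A^2n_0\rceil$ and $\lambda=\lambda_0/A$. Use $n$ trials for fitting. Set $g(h)$ to the first value of $Y$ at $h$, or to $1/2$ if $h$ is unseen. On the next $n$ trials, use the factors $1+2\lambda W\{Y-g(H)\}$.

Each increment has conditional mean $\lambda(T-\delta)$. Under $\mathcal P$, its expected square is at most $C\lambda^2(\sigma^2+\Delta^2+M_0)$. In the notation of Appendix A.3, $\mathbb EL\ge A\ell$, and $\operatorname{Var}L+\mathbb EG\le C\ell$ by (8). A large universal $A$ gives power $3/4$. ∎

### C.2 Lower bound

**Lemma 7.** *Draw an alternative from a prior under which $W$ is independent of $(H,X)$ and $X\in[1/4,3/4]$. Let*

$$R_t=X_t-\mathbb E[X_t\mid H_t,\text{past}],\qquad \eta_t=\mathbb E[R_t^2\mid\text{past}].$$

*Suppose $\min_{t\le N}\eta_t\ge\eta$ with probability at least $0.9$. A betting procedure with power $3/4$ within $N$ trials satisfies $N\ge\ell(\Delta+\eta)/(4\Delta^2)$.*

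*Proof.* For $\eta\le\Delta$, use (9). Otherwise, let $\mathbb P$ be the mixture law of the trials. Define $\mathbb Q$ by multiplying the conditional law of trial $t$ by

$$1-\frac{\Delta W_tR_t}{2\eta_t}\in[3/4,5/4]$$

as long as $\eta_1,\dots,\eta_t\ge\eta$. Leave later conditional laws unchanged.

The residual has mean zero given history and the past. The tilt therefore preserves the history distribution and fair assignment. It lowers the effect by exactly $\Delta$, so each tilted conditional law is null.

By Ville's inequality, the procedure answers during the tilted period with $\mathbb Q$-probability at most $\alpha$. Under $\mathbb P$, this probability is at least $0.65$. Each tilted trial contributes at most $\Delta^2/(4\eta)$ to $D(\mathbb P\|\mathbb Q)$. Thus (10) gives $N\ge4\ell\eta/(5\Delta^2)$, which implies the claim. ∎

Now let $X=1/2+\varepsilon_H/8+\sigma\xi$, with independent fair signs $\varepsilon_h$ and a fresh fair sign $\xi$ on each trial. Suppose a betting procedure succeeds with $N\le n_0/3$. Define

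$$Z=\sum_h\min(\pi_h,1/N)\,\mathbf 1\{h\text{ is unseen in }N\text{ trials}\}.$$

The sign at an unseen history remains fair, so $\eta_t\ge\sigma^2+Z/64$ for all $t\le N$. The indicators are negatively correlated, which gives $\operatorname{Var}Z\le\mathbb EZ/N$.

For $\pi_h\le1/2$, we have $\min(\pi_h,1/N)(1-\pi_h)^N\ge\pi_he^{-3N\pi_h}$. At most one history has $\pi_h>1/2$, and it contributes at most $1/n_0\le\Delta$ to $M_0$. Hence $\mathbb EZ\ge M_0-\Delta$.

If $M_0\le80\Delta$, apply Lemma 7 with $\eta=\sigma^2$. Otherwise $\mathbb EZ\ge M_0/2$, and (9) gives $N\mathbb EZ\ge40$. Chebyshev's inequality then permits $\eta=\sigma^2+M_0/256$. In both cases,

$$N\ge\frac{\ell(\Delta+\sigma^2+M_0)}{C\Delta^2}=\frac{n_0}C.$$

This completes the proof of Theorem 1. ∎

## D CONSEQUENCES AND THE BELL CONSTRUCTION

### D.1 Proof of Corollary 3

Consider equations $n\Delta^2=\ell f(n)$ with $f$ nonnegative and nonincreasing. The root for a sum of boundedly many functions is comparable to the sum of their roots. The root for a minimum is the minimum of the roots.

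The functions $\Delta+\sigma^2$, $1$, and $K\sigma^2/n$ have roots $N_{\rm or}$, $\ell/\Delta^2$, and $\sigma\sqrt{K\ell}/\Delta$. For the remaining terms, write $n=K\rho$.

- For betting, $\rho e^\rho=\ell/(K\Delta^2)$, so $\rho\asymp\log\{1+\ell/(K\Delta^2)\}$.
- For general tests, $\rho^6e^\rho/(1+\rho)^2=x^6$ with $x=\sqrt{\ell/K}\,\Delta^{-2/3}$, so $\rho\asymp\log(1+x)$.
- For certified frequencies, $n\Delta^2=\ell\{K\ell/(n^2\Delta)-1\}_+$. This root is at most $\sqrt{K\ell/\Delta}$. If it is at most $\ell/\Delta^2$, it is also at least $\sqrt{K\ell/(2\Delta)}$.

Combining these roots gives the three formulas. ∎

### D.2 Proof of Corollary 4

For $K=\lceil\ell/\Delta^2\rceil$, Corollary 3 gives $N_{\rm bet}\asymp\ell/\Delta^2$ and $N_{\rm val}\asymp(\sigma+\Delta^{1/3})\ell/\Delta^2$. This proves the lower bound on the supremum.

For arbitrary $\pi$, let $n_0,\lambda_0$ correspond to $v_{\rm val}$, and put $a=2\min\{1/\sigma,\lambda_0^{-1/2}\}\ge2$. For every $\mu>0$,

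$$\mu e^{-a\mu}\le\min\{\mu,\ a^{-1},\ Ca^{-3}e^{-\mu}\mu^{-2}\}\le Ca\,v_{\rm val}(\mu).$$

The last step holds because either $a^{-1}\le a\sigma^2$ or $a^{-3}\le a\lambda_0^2$. Summing at $\mu=n_0\pi_h$ shows that the betting variance at size $an_0$ is at most $CaV_0$. The betting root is therefore at most $Can_0$. It is also at most $2\ell/\Delta^2=2n_0\lambda_0/\Delta$. Thus

$$\frac{N_{\rm bet}}{N_{\rm val}}\le C\min\Big\{\frac1\sigma,\ \lambda_0^{-1/2},\ \frac{\lambda_0}\Delta\Big\}\le C\min\{\sigma^{-1},\Delta^{-1/3}\}.$$

For the power law, $\sum_h\pi_he^{-n\pi_h}\asymp n^{1/\zeta-1}$, which gives the betting exponent. For $\lambda\le1\le n$, split the other sum at $h=(n\lambda^{-2/3})^{1/\zeta}$. The bounds on $\psi$ in Appendix A.1 give

$$\sum_h\min\{n\pi_h,\lambda^2\psi(n\pi_h)\}\asymp\lambda^{2/3}(n\lambda^{-2/3})^{1/\zeta}.$$

Substituting $\lambda=\ell/(n\Delta)$ in (3) gives $n^{8\zeta-5}\asymp\Delta^{-(8\zeta-2)}$. Both costs dominate the floor. ∎

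### D.3 Proof of Theorem 5

Choose bits $x_h$ and $e_{hj}$, with $e_{hh}=0$, subject to

$$e_{hj}+e_{jh}=x_hx_j\pmod2\qquad(h\ne j). \tag{13}$$

Let $\mathcal C$ contain all the resulting functions

$$c(h)=\frac38+\frac{x_h}4+\frac\Delta2\sum_{j=1}^K2^{-j}e_{hj}.$$

The value $c(h)$ determines its leading bit $x_h$ and every $e_{hj}$. Two values with the same leading bit differ by less than $\Delta/2$.

**Validation.** With $n=\lceil25\ell/\Delta\rceil$ trials, answer if some $c\in\mathcal C$ satisfies $X_i=c(H_i)$ for all $i$. This always happens under the stated alternatives.

Under a null law, let $X^+$ and $X^-$ be a trial's potential values of $X$. Then $X^--X^+\le3/2$ and $\mathbb E(X^--X^+)\ge\Delta$. Call the trial *discordant* if $X^--X^+>\Delta/2$. This event has probability at least $\Delta/3$.

Fix two discordant trials, and suppose all four assignments give data consistent with $\mathcal C$. Their histories must differ, since a shared history would force $X_1^+=X_2^+=X_1^-$. Each trial's two potential values then encode opposite leading bits. Sum (13) over the four assignments. Every bit on the left occurs twice, so the left side is zero modulo two. Exactly one product on the right equals one, a contradiction.

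Condition on all histories and potential responses, and let $d$ be the number of discordant trials. Disjoint pairs have independent assignments, so the answer probability is at most $(3/4)^{\lfloor d/2\rfloor}$. Averaging over the binomial count $d$ bounds it by

$$\sqrt{4/3}\,\exp\{-(1-\sqrt{3/4})\,n\Delta/3\}\le1.2\,e^{-n\Delta/23}\le\alpha.$$

**Prediction.** Draw $c$ uniformly from $\mathcal C$ and condition on every $c(j)$ with $j\ne h$. Each choice of $x_h$ has exactly one completion satisfying (13). Thus $c(h)$ has two equally likely values, at least $1/4-\Delta/2\ge1/5$ apart. Its conditional variance is at least $1/100$. After $t$ trials, a uniform history is unseen with probability at least $1-t/K$. This proves the second statement.

**Betting.** If $N\le K/2$, the preceding paragraph gives $\eta_t\ge1/200$ for every $t\le N$. Lemma 7 then yields $N\ge\ell/(800\Delta^2)$. Otherwise $N>K/2\ge\ell/(2\Delta^2)$. ∎
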